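# INTERMITTENT IDENTIFICATION OF ACTIVE MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The identification theorem of Hare and Lewis places a convergent sequence on the active manifold of a prox-regular partly smooth function, provided the associated subgradients have a nondegenerate limit. We extend it to subgradients that do not converge, as in stochastic and incremental methods. We assume that the iterates and their values converge, that the search directions and subgradients are bounded in mean square, and that the reciprocal step sizes change by a bounded amount on average. Under a condition excluding ties, and outside a set of iterations of density zero, the iterates then lie on the manifold exactly when an explicit recursion in the normal space vanishes. For independent, identically distributed noise with finite variance and a density, such runs of the stochastic proximal gradient method almost surely spend an explicit fraction of their iterations on the manifold. At a critical point, and for an everywhere positive noise density, this fraction is positive if and only if the point is nondegenerate.

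*Key words:* Active Manifold, Partial Smoothness, Prox-regularity, Stochastic Gradient Method, Lindley Recursion

## 1. Introduction

This paper concerns algorithms that keep leaving the active manifold and returning to it. The phenomenon already appears when we minimize $x$ over $x\ge 0$. The active manifold is $\{0\}$, and gradient projection reads

$$x_{k+1}=\max\{x_k+s_kd_k,\,0\}.$$

If $d_k=-1$ and $\sum s_k=\infty$, the iterates reach $0$ and stay there. If we add independent standard Gaussian errors to the $d_k$, they leave $0$ infinitely often, whatever the step sizes. Yet for a constant step $s$, the ratio $x_k/s$ obeys Lindley's recursion for waiting times in a queue [3], and it vanishes at about 80% of the iterations. We show that such a recursion governs identification for curved manifolds, nonconvex functions and vanishing steps as well.

Finite identification was first studied for boxes, and later for convex sets [4–6]. Using partial smoothness [7], Hare and Lewis proved the following result ([1, Thm 1], extending [2]).

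> Let $f$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$. If $x_k\to\bar x$, $f(x_k)\to f(\bar x)$, and some subgradients at the points $x_k$ converge to a vector in $\operatorname{rint}\partial f(\bar x)$, then $x_k\in\mathcal M$ for all large $k$.

The converse half of their theorem is a direct consequence of partial smoothness. Drusvyatskiy and Lewis [8] showed that these hypotheses essentially characterize identifiable manifolds. Sun et al. [9] and Qin and Liang [10] quantified the errors that identification tolerates, and in [10] the subgradients need only stay close enough to a nondegenerate one. At degenerate points, a set larger than the manifold can be identified [11,12].

These results do not describe what happens when large errors persist. The stochastic proximal gradient method is known to lack finite identification, and the usual remedy is to modify it [13–16]. For the unmodified method, Davis, Drusvyatskiy and Jiang [17,18] bound the distance to the manifold. Law, Walton and Yang [19] prove exponential concentration at sharp minimizers, and they point out the connection with Lindley's recursion. Distance estimates, however, do not tell us whether an iterate has exactly the right support or active set.

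Our main result, Theorem 1, addresses that question. It is deterministic, does not require the subgradients to converge or their fluctuations to be small, and contains the theorem quoted above. Under the assumptions listed in the abstract, it decides which iterates lie on $\mathcal M$, up to a set of density zero. The answer depends only on $\partial f(\bar x)$ and on the normal components of the search directions. Section 3 applies this to subgradient, incremental, stochastic and Newton-like methods. As in [1], convergence of the iterates is a hypothesis throughout.

### 1.1. Notation

Our terminology is that of [20]. The function $f:\mathbf R^m\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous, and $\partial f$ is its limiting subdifferential. A closed set $S$ is treated through its indicator function, whose subdifferential is the normal cone $N_S$. We write $P_S$ for the projection onto $S$, rint for relative interior, and $t^+=\max\{t,0\}$.

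The *upper mean* of a nonnegative sequence and the *upper density* of a set $J$ of indices are

$$\mathbf A[\alpha_k]:=\limsup_{n\to\infty}\frac1n\sum_{k<n}\alpha_k,\qquad \overline{\operatorname{dens}}\,J:=\mathbf A[1_J(k)].$$

When the limit exists we speak of the *density* of $J$. A set of density zero is *negligible*.

## 2. Building Blocks and the Main Theorem

We first recall the two structural assumptions, which come from [21] and [7].

**Definition 2.1 (Prox-regularity)** The function $f$, finite at $\bar x$, is *prox-regular* at $\bar x$ if for each $\bar v\in\partial f(\bar x)$ there is $\rho>0$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-\rho|y-x|^2$$
whenever $v\in\partial f(x)$ and $(x,y,f(x),v)$ is close enough to $(\bar x,\bar x,f(\bar x),\bar v)$.

**Definition 2.2 (Partial smoothness)** Let $\mathcal M$ be a $\mathcal C^2$ manifold around $\bar x\in\mathcal M$. Then $f$ is *partly smooth* at $\bar x$ relative to $\mathcal M$ if

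(i) the restriction of $f$ to $\mathcal M$ is $\mathcal C^2$ near $\bar x$;

(ii) $f$ is regular and has a subgradient at each point of $\mathcal M$ near $\bar x$;

(iii) the affine hull of $\partial f(\bar x)$ is a translate of the normal space $N_{\mathcal M}(\bar x)$;

(iv) $\partial f$ is continuous at $\bar x$ relative to $\mathcal M$.

The epigraphical definitions used in [1] imply these, by [21, Thm 3.5] and [2, Thm 5.1].

Given such a function, put $N:=N_{\mathcal M}(\bar x)$, let $Q$ be the orthogonal projection onto $N$, and set

$$C:=Q\,\partial f(\bar x),\qquad C_\delta:=\{c\in N: c+y\in C\text{ for all }y\in N,\ |y|\le\delta\}.$$

Interiors and boundaries are taken in $N$. By (ii) and (iii), $C$ is a closed convex translate of $\partial f(\bar x)$, and a subgradient $v$ lies in $\operatorname{rint}\partial f(\bar x)$ exactly when $Qv\in\operatorname{int}C$. For a set $S$ we have $C=N_S(\bar x)$. The map $T:=I-P_C$ is nonexpansive on $N$, and

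$$|T(y)|=\operatorname{dist}(y,C)\le(|y-c|-\delta)^+\qquad(y\in N,\ c\in C_\delta).\tag{1}$$

**Definition 2.3 (Run)** A *run* consists of points $x_k$, directions $d_k$ and steps $s_k>0$ such that $x_k\to\bar x$, $f(x_k)\to f(\bar x)$, and
$$v_k:=d_k-\frac{x_{k+1}-x_k}{s_k}\in\partial f(x_{k+1}).$$
We write $r_k:=|1/s_{k+1}-1/s_k|$.

**Definition 2.4 (Normal model)** The *normal model* driven by vectors $a_k\in N$ is
$$u_0=0,\qquad u_{k+1}=T(u_k+a_k).$$
Let $u^j_k$, for $k\ge j$, denote the same recursion restarted from $u^j_j=0$. We call $(a_k)$ *tie-free* if, for each $i\ge0$,
$$\theta_i(\delta):=\overline{\operatorname{dens}}\,\{j:\operatorname{dist}(u^j_{j+i}+a_{j+i},\operatorname{bd}C)\le\delta\}\to0\quad\text{as }\delta\downarrow0.$$

**Example 2.1 (Constant data)** If $a_k=Q\bar v$ with $\bar v\in\partial f(\bar x)$, then $u_k\equiv0$. The sequence is tie-free exactly when $\bar v\in\operatorname{rint}\partial f(\bar x)$. □

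**Example 2.2 (Random data)** Let the $a_k$ be independent and identically distributed (i.i.d.). Apply the strong law of large numbers along residue classes modulo $i+1$. Almost surely, for all $i$ and all rational $\delta$, we get $\theta_i(\delta)=\mathbb P(\operatorname{dist}(u_i+a_i,\operatorname{bd}C)\le\delta)$. Hence $(a_k)$ is almost surely tie-free provided
$$\mathbb P(u_i+a_i\in\operatorname{bd}C)=0\quad\text{for all }i.\tag{2}$$
Condition (2) holds whenever $a_0$ has a Lebesgue density on $N$, since $a_i$ is independent of $u_i$ and $\operatorname{bd}C$ is a null set. The mean of $a_0$ plays no role here. □

**Theorem 1 (Intermittent Identification)** *Let $f$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$. Consider a run and vectors $a_k\in N$ with*
$$\mathbf A[r_k]<\infty,\qquad \mathbf A\big[|d_k|^2+|v_k|^2+|a_k|^2\big]<\infty,\qquad \mathbf A\big[|Qd_k-a_k|\big]=0.\tag{3}$$
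*For $\delta>0$ let $J_\delta:=\{k:u_k+a_k\in C_\delta\}$.*

(a) *For each $\delta>0$, we have $x_{k+1}\in\mathcal M$ for all $k\in J_\delta$ outside a negligible set.*

(b) *If $(a_k)$ is tie-free, then for all $k$ outside a negligible set,*
$$x_k\in\mathcal M\iff u_k=0.$$

(c) *Suppose $r_k$, $d_k$ and $v_k$ are bounded, $Qd_k-a_k\to0$, and $J_\delta$ is infinite with bounded gaps. Then $x_{k+1}\in\mathcal M$ for all large $k\in J_\delta$, and $\operatorname{dist}(x_k,\mathcal M)/s_k-|u_k|\to0$.*

One may always take $a_k=Qd_k$. The condition $\mathbf A[r_k]<\infty$ holds for steps bounded away from zero, and for all nonincreasing steps with $\inf_k(k+1)s_k>0$. For $s_k=s_0(k+1)^{-\alpha}$ with $0\le\alpha\le1$, the sequence $r_k$ is bounded.

To recover the theorem of Hare and Lewis, suppose $v_k\in\partial f(x_{k+1})$ converges to $\bar v\in\operatorname{rint}\partial f(\bar x)$. Take $s_k=1$, $d_k=v_k+x_{k+1}-x_k$ and $a_k=Q\bar v$. For small $\delta$ the set $J_\delta$ contains every index, so (c) applies.

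The proof uses a coordinate transverse to $\mathcal M$. Near $\bar x$ we can write $\mathcal M=\{\bar x+y+\varphi(y):y\in N^\perp\}$, where $\varphi$ is smooth, takes values in $N$, and vanishes at $0$ together with its derivative. Put
$$h(x):=Q(x-\bar x)-\varphi\big((I-Q)(x-\bar x)\big)\in N.$$
Near $\bar x$ we have $x-h(x)\in\mathcal M$, and $h$ vanishes exactly on $\mathcal M$. Since $\nabla h(\bar x)=Q$, we also have $|h(x)|=(1+o(1))\operatorname{dist}(x,\mathcal M)$ as $x\to\bar x$. Along a run write $h_k:=h(x_k)$, which is defined for large $k$, and $b_k:=Qv_k$. Continuity of $\nabla h$ gives

$$\frac{h_{k+1}-h_k}{s_k}=Qd_k-b_k+o(1)\,|d_k-v_k|.\tag{4}$$

The next lemma rests on the familiar hypomonotonicity argument behind finite identification. It is a relative of the "aiming" inequality of [17,18].

**Lemma 2** *Let $f$ be as in Theorem 1, consider any run, and let $K,\eta>0$. For all large $k$ with $|v_k|\le K$, we have $\operatorname{dist}(b_k,C)\le\eta$ and*
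$$\langle b_k-c,h_{k+1}\rangle\ge-\eta|h_{k+1}|\quad\text{for all }c\in C\text{ with }|c|\le K+1.\tag{5}$$

**Proof:** Every cluster point of $(v_k)$ lies in $\partial f(\bar x)$ [20, Prop 8.7]. This gives the first claim.

Suppose (5) fails along a subsequence, at points $c'_k$. We may assume $v_k\to v$ and $c'_k\to Qv'$, with $v,v'\in\partial f(\bar x)$. The points $y_k:=x_{k+1}-h_{k+1}\in\mathcal M$ satisfy $y_k\to\bar x$ and $f(y_k)\to f(\bar x)$. By (iv) there are $v'_k\in\partial f(y_k)$ tending to $v'$.

Apply prox-regularity for $v$ and for $v'$ to the pair $x_{k+1},y_k$, and add the two inequalities. For some $\rho$ and all large $k$ in the subsequence, this gives $\langle v_k-v'_k,h_{k+1}\rangle\ge-2\rho|h_{k+1}|^2$. Since $h_{k+1}\in N$,
$$\langle b_k-c'_k,h_{k+1}\rangle\ge-\big(2\rho|h_{k+1}|+|Qv'_k-c'_k|\big)|h_{k+1}|.$$
The factor in parentheses tends to zero, a contradiction. □

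**Proof of Theorem 1:** We may assume $\delta\le1$. Put $z_k:=h_k/s_k$ and $c_k:=P_C(u_k+a_k)$. Then $u_{k+1}\in N_C(c_k)$, and $k\in J_\delta$ exactly when $c_k\in C_\delta$. We have

$$u_{k+1}=u_k+a_k-c_k,\qquad z_{k+1}=z_k+a_k-b_k+e_k,\tag{6}$$

where the second equation defines $e_k$. By (4) and $h_k\to0$,
$$|e_k|\le|Qd_k-a_k|+o(1)\big(|d_k-v_k|+r_k\big).$$
Thus $\mathbf A[|e_k|]=0$, and $e_k\to0$ under the assumptions of (c).

*Step 1: a mean square bound.* Fix $c^*\in C$ and let $\psi(u):=\sup_{c\in C}\langle c-c^*,u\rangle\ge0$. Since $\psi(u_{k+1})=\langle c_k-c^*,u_{k+1}\rangle$,
$$\psi(u_{k+1})-\psi(u_k)\le\langle c_k-c^*,a_k-c_k\rangle\le\tfrac12|a_k-c^*|^2-\tfrac12|c_k-c^*|^2.$$
Summing shows that $\mathbf A[|c_k|^2]<\infty$. Hence
$$\gamma_k:=1+|a_k|+|v_k|+|c_k|\quad\text{satisfies}\quad\Gamma:=\mathbf A[\gamma_k^2]<\infty.$$

*Step 2: a Lyapunov inequality.* Consider the set of disagreements
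$$F:=\{k:c_k\in C_\delta,\ z_{k+1}\ne0\}\cup\{k:b_k\in C_\delta,\ u_{k+1}\ne0\}.$$
Fix $K\ge1$ and $0<\varepsilon\le\delta/2$, and define
$$W_k:=\big(|z_k-u_k|^2+\varepsilon^2|u_k|^2\big)^{1/2}.$$
The second term absorbs the errors in Lemma 2 when $z_k$ and $u_k$ are large, so we need no bound on either sequence. We claim that for all large $k$,

$$W_{k+1}\le W_k-\tfrac\delta2\,1_F(k)+|e_k|+4\varepsilon\gamma_k+\gamma_k1_{\{\gamma_k>K\}}.\tag{7}$$

Write $z,u,W$ for $z_{k+1},u_{k+1},W_{k+1}$. If $W=0$, then $k\notin F$ and (7) is clear. Otherwise, (6) and the gradient inequality for the Euclidean norm at $(z-u,\varepsilon u)$ give
$$W-W_k\le-G+|e_k|+\varepsilon\gamma_k,\qquad G:=\frac{\langle z-u,\,b_k-c_k\rangle}{W}.$$
If $\gamma_k>K$, then (7) follows from $|G|\le\gamma_k-1$.

Now suppose $\gamma_k\le K$, and use Lemma 2 with $\eta=\varepsilon^2$. By (5), $\langle z,b_k-c_k\rangle\ge-\eta|z|$. Since $u\in N_C(c_k)$ and $\operatorname{dist}(b_k,C)\le\eta$, we also have $\langle u,c_k-b_k\rangle\ge-\eta|u|$. As $|u|\le W/\varepsilon$ and $|z|\le2W/\varepsilon$, we obtain $G\ge-3\varepsilon$. This proves (7) for $k\notin F$.

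For $k\in F$ it suffices to show $G\ge\delta/2$. There are two cases.

- Suppose $c_k\in C_\delta$ and $z\ne0$. Then $u=0$ and $W=|z|$. Taking $c=c_k+\delta z/|z|$ in (5) gives $G\ge\delta-\eta\ge\delta/2$.
- Suppose $b_k\in C_\delta$ and $u\ne0$. Then $z=0$, since otherwise $c=b_k+\delta z/|z|$ would violate (5). As $b_k+\delta u/|u|\in C$ and $u\in N_C(c_k)$, we get $\langle u,c_k-b_k\rangle\ge\delta|u|$. Thus $G\ge\delta/\sqrt{1+\varepsilon^2}\ge\delta/2$.

*Step 3: parts (a) and (c).* Averaging (7) and using $W_k\ge0$ gives
$$\tfrac\delta2\,\overline{\operatorname{dens}}\,F\le4\varepsilon\Gamma+\Gamma/K.$$
The set $F$ depends on neither $\varepsilon$ nor $K$, so it is negligible. This proves (a).

For (c), let $\ell$ bound the gaps of $J_\delta$. We have $u_{k+1}=0$ for $k\in J_\delta$, and $|u_{k+1}|\le|u_k|+\operatorname{dist}(a_k,C)$ for all $k$. Hence $u_k$, $c_k$ and $\gamma_k$ are bounded. Take $K\ge\sup_k\gamma_k$, and $\varepsilon$ so small that $5\ell\varepsilon K\le\delta/4$. For large $k$, inequality (7) yields
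$$W_{k+1}\le W_k-\tfrac\delta2\,1_F(k)+5\varepsilon K.$$
If $k<k'$ are large consecutive elements of $J_\delta$, then either $W_{k'+1}=0$ or $k'\in F$. In both cases $W_{k'+1}\le(W_{k+1}-\delta/4)^+$. So for all large $k\in J_\delta$ we have $W_{k+1}=0$, and hence $x_{k+1}\in\mathcal M$. It follows that $|z_k-u_k|\le W_k\le5\ell\varepsilon K$ for all large $k$. Since $\varepsilon$ is arbitrarily small, $z_k-u_k\to0$, which completes (c).

*Step 4: short excursions.* Fix $\ell\ge1$. We claim that for all $j$ outside a negligible set,

$$z_j=0\ \Longrightarrow\ |z_k-u^j_k|\le\delta\quad(j\le k\le j+\ell).\tag{8}$$

First consider indices $k$ along which $v_k$ and $z_{k+1}$ remain bounded. Put $y=z_{k+1}+b_k$ and $c=P_C(y)$, which also remain bounded. Then $T(y)-z_{k+1}=b_k-c$. By Lemma 2 and $T(y)\in N_C(c)$,
$$|b_k-c|^2=\langle b_k-c,T(y)\rangle-\langle b_k-c,z_{k+1}\rangle\le o(1)\big(|T(y)|+|z_{k+1}|\big).$$
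In view of (6), along such indices

$$z_{k+1}-T(z_k+a_k+e_k)\to0.\tag{9}$$

Now fix $K$. Call $j$ *good* if $\gamma_k\le K$ and $|e_k|\le\delta/(2\ell)$ for $j\le k\le j+\ell$. The other indices have upper density at most $(\ell+1)\Gamma/K^2$. If $j$ is good and $z_j=0$, then $|z_k|\le\ell K+1$ throughout this window. For large such $j$, (9) and the nonexpansiveness of $T$ give
$$|z_{k+1}-u^j_{k+1}|\le|z_k-u^j_k|+\delta/\ell\qquad(j\le k<j+\ell),$$
so (8) holds. Since $K$ is arbitrary, the claim follows.

*Step 5: part (b).* If exactly one of $z_{k+1}$ and $u_{k+1}$ vanishes, then $k\in F\cup B\cup B'$, where
$$B:=\{k:z_{k+1}=0,\ b_k\notin C_\delta\},\qquad B':=\{k:u_{k+1}=0,\ c_k\notin C_\delta\}.$$
Consider the indices $k\in B$ for which no $j\in[k-\ell,k]$ has $z_j=0$. They are more than $\ell$ apart, so their upper density is at most $1/\ell$.

For every other $k\in B$, choose such a $j$. After discarding a negligible set, we may assume
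$$|z_k-u^j_k|\le\delta,\qquad|e_k|\le\delta,\qquad\operatorname{dist}(b_k,C)\le\delta.$$
The first bound is (8), the second follows from $\mathbf A[|e_k|]=0$, and the third from Lemma 2 and $\Gamma<\infty$. As $b_k\notin C_\delta$, we get $\operatorname{dist}(b_k,\operatorname{bd}C)\le\delta$. Moreover $b_k=z_k+a_k+e_k$, so $\operatorname{dist}(u^j_k+a_k,\operatorname{bd}C)\le3\delta$. Therefore
$$\overline{\operatorname{dens}}\,B\le\frac1\ell+\sum_{i=0}^{\ell}\theta_i(3\delta).$$
The same bound holds for $B'$, using the zeros of the model. Indeed, if $k\in B'$ and $u_j=0$ with $j\le k$, then $u^j_k+a_k=c_k\in C\setminus C_\delta$. Since $F$ is negligible, letting $\delta\downarrow0$ and then $\ell\to\infty$ proves (b). □

If we ask only whether the iterates eventually stay on $\mathcal M$, no regularity of the steps is needed.

**Theorem 3** *Let $f$ be as in Theorem 1. Consider a run with $d_k$ and $v_k$ bounded and $\sum s_k=\infty$, and let $D$ be the set of cluster points of $(Qd_k)$. Then*
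$$D\subset\operatorname{int}C\ \Longrightarrow\ x_k\in\mathcal M\text{ for all large }k\ \Longrightarrow\ D\subset C.$$

**Proof:** If $D\subset\operatorname{int}C$, then $Qd_k\in C_\delta$ for some $\delta\in(0,1]$ and all large $k$. When $h_{k+1}\ne0$, put $\nu=h_{k+1}/|h_{k+1}|$. By (4), and by (5) with $c=Qd_k+\delta\nu$,
$$|h_{k+1}|-|h_k|\le\langle\nu,h_{k+1}-h_k\rangle\le s_k(-\delta+o(1)).$$
Thus $|h_{k+1}|\le(|h_k|-\delta s_k/2)^+$ for large $k$, and $h_k$ is eventually zero.

If $h_k$ is eventually zero, then (4) gives $Qd_k-b_k\to0$, and Lemma 2 gives $D\subset C$. □

## 3. Algorithms

Most of the methods below take the proximal step

$$x_{k+1}\in\operatorname*{argmin}_x\Big\{f(x)+\frac1{2s_k}|x-x_k-s_kd_k|^2\Big\}.\tag{10}$$

For this step, the mean square bound on $v_k$ in (3) is automatic.

**Lemma 4** *If (10) holds, $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$, then the iterates form a run. If also $\mathbf A[r_k]<\infty$, then $\mathbf A[|v_k|^2]\le\mathbf A[|d_k|^2]$. For an indicator function, $|v_k|\le|d_k|$ for all $k\ge1$, whatever the steps.*

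**Proof:** The optimality condition for (10) is $v_k\in\partial f(x_{k+1})$. Put $\phi_k:=f(x_k)-f(\bar x)$, which is finite for $k\ge1$. Comparing $x_{k+1}$ with $x_k$ in (10) gives
$$\tfrac12|v_k|^2-\tfrac12|d_k|^2\le\frac{\phi_k-\phi_{k+1}}{s_k}\le\frac{\phi_k}{s_k}-\frac{\phi_{k+1}}{s_{k+1}}+r_k|\phi_{k+1}|.$$
For an indicator function the right side is zero. In general, $\mathbf A[r_k]<\infty$ implies $1/s_n=O(n)$. Since $\phi_k\to0$, the right side then sums to $o(n)$ over $1\le k<n$. □

### 3.1. Subgradient and Incremental Projection Methods

Consider the iteration $x_{k+1}\in P_S(x_k-s_kw_k)$. Following Flåm [22], Hare and Lewis assume that the subgradients $w_k$ converge, and they require steps bounded away from zero [1, Thm 2]. For nonsmooth objectives both assumptions usually fail. For instance, when $|y|+t$ is minimized over $\{(y,t):t\ge0\}$, the subgradients typically keep switching between $(1,1)$ and $(-1,1)$. The next result shows that only their normal components matter.

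**Theorem 5** *Let $S$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$. Suppose $x_{k+1}\in P_S(x_k-s_kw_k)$, the vectors $w_k$ are bounded, and $x_k\to\bar x$.*

(a) *If $\sum s_k=\infty$ and all cluster points of $(-Qw_k)$ lie in $\operatorname{rint}N_S(\bar x)$, then $x_k\in\mathcal M$ for all large $k$. The condition on cluster points holds for every choice of $w_k\in\partial g(x_k)$ if $g$ is locally Lipschitz and $-Q\,\partial g(\bar x)\subset\operatorname{rint}N_S(\bar x)$.*

(b) *Let $w_k=\nabla g_k(x_k)$ for a periodic sequence of $\mathcal C^1$ functions $g_k$, and put $a_k=-Q\nabla g_k(\bar x)$. Suppose $r_k$ is bounded, $u_k+a_k$ never lies in $\operatorname{bd}C$, and $u_k=0$ infinitely often. Then $(u_k)$ is eventually periodic, and for all large $k$ we have $x_k\in\mathcal M$ if and only if $u_k=0$.*

**Proof:** Take $d_k=-w_k$. Part (a) follows from Lemma 4, Theorem 3 and the closedness of the graph of $\partial g$.

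In (b), the model vanishes at two indices that are congruent modulo the period. So $(u_k,a_k)$ is eventually periodic and takes finitely many values. For small $\delta$ we therefore have $J_\delta=\{k:u_{k+1}=0\}$, and this set has bounded gaps. The nonzero values of $|u_k|$ are bounded away from zero. Theorem 1(c) now gives both implications. □

### 3.2. Stochastic Proximal Gradient Methods

We now take $d_k=-w(x_k,\xi_k)$ in (10), where the samples $\xi_k$ are i.i.d. and $w$ is a measurable gradient estimate. Finite identification has been obtained through dual averaging [13,15], variance reduction [14] and normal maps [16]. We leave the method unchanged.

We assume that there are measurable functions $\omega_t$ such that

$$\mathbb E|w(\bar x,\xi_0)|^2<\infty,\qquad\sup_{|x-\bar x|\le t}|w(x,\xi)-w(\bar x,\xi)|\le\omega_t(\xi),\qquad\lim_{t\downarrow0}\mathbb E\,\omega_t(\xi_0)^2=0.\tag{11}$$

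Drive the model by $a_k:=-Qw(\bar x,\xi_k)$, and define
$$\bar a:=\mathbb Ea_0,\qquad\sigma^2:=\mathbb E|a_0-\bar a|^2,\qquad\tau:=\inf\{k\ge1:u_k=0\},\qquad p:=\frac1{\mathbb E\tau},$$
with $p=0$ if $\mathbb E\tau=\infty$. If $\bar x$ is critical, meaning $-\mathbb Ew(\bar x,\xi_0)\in\partial f(\bar x)$, then nondegeneracy is the condition $\bar a\in\operatorname{int}C$.

The steps may be random. Let $\Omega$ be the event that $x_k\to\bar x$, $f(x_k)\to f(\bar x)$ and $\mathbf A[r_k]<\infty$.

**Theorem 6** *Let $f$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$, and assume (11).*

(a) *Suppose $\bar a\in\operatorname{int}C$ and $\mathbb P(u_\ell+a_\ell\in\operatorname{int}C)>0$ for some $\ell\ge0$. Then $p>0$, and almost surely on $\Omega$ the set $\{k:x_k\in\mathcal M\}$ contains a set of positive density.*

(b) *Suppose (2) holds, as it does when $a_0$ has a Lebesgue density on $N$. Then almost surely on $\Omega$,*
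$$\lim_{n\to\infty}\frac{\#\{k<n:x_k\in\mathcal M\}}{n}=p.$$
*Moreover, $p>0$ if and only if $\bar a\in\operatorname{int}C$ and $\mathbb P(\tau<\infty)>0$.*

(c) *If $\bar a\in C_t$ with $t>0$, then $p\ge1-\sigma^2/t^2$.*

**Proof:** On $\Omega$, for each $t>0$, we eventually have $|d_k+w(\bar x,\xi_k)|\le\omega_t(\xi_k)$. By the strong law, (11) and Lemma 4, condition (3) holds almost surely on $\Omega$.

The zeros of $(u_k)$ form a renewal process, possibly terminating, with gaps distributed as $\tau$. They therefore have density $p$ almost surely. By bounded convergence, $\frac1n\sum_{k<n}\mathbb P(u_k=0)\to p$.

(a) We begin with a drift argument of Foster's type. Choose $t>0$ with $\bar a\in C_t$, and put $X_k=a_k-\bar a$. By (1),
$$\mathbb E|T(u+a_0)|-|u|\le\sqrt{|u|^2+\sigma^2}-|u|-\mathbb E\min\{|u+X_0|,t\}.$$
The right side is at most $\sigma$, and it tends to $-t$ as $|u|\to\infty$. Choose $R>0$ so that it is at most $-t/2$ for $|u|>R$. Summing along the model and using $\mathbb E|u_n|\ge0$ gives
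$$\frac1n\sum_{k<n}\mathbb P(|u_k|\le R)\ge\frac t{t+2\sigma}.$$

Next choose $\delta>0$ with $q:=\mathbb P(u_\ell+a_\ell\in C_\delta)>0$. The event $u^j_{j+\ell}+a_{j+\ell}\in C_\delta$ has probability $q$ and depends only on $a_j,\dots,a_{j+\ell}$. Since $|u_{j+\ell}-u^j_{j+\ell}|\le|u_j|$, on this event (1) gives $|u_{j+\ell+1}|\le(|u_j|-\delta)^+$. With $L=\lceil R/\delta\rceil$, independence yields
$$\mathbb P(u_{k+L(\ell+1)}=0)\ge q^L\,\mathbb P(|u_k|\le R).$$
Hence $p>0$.

The excursions of the model from $0$ are i.i.d., so $J_\delta$ almost surely has density $p\,\mathbb P(\tau-1\in J_\delta)$. This number is positive, for otherwise $J_\delta$ would be almost surely empty, contrary to $q>0$. Now apply Theorem 1(a).

(b) The limit follows from Example 2.2 and Theorem 1(b). Under (2), the condition $\mathbb P(\tau<\infty)>0$ gives $\mathbb P(u_\ell+a_\ell\in\operatorname{int}C)>0$ for some $\ell$. So the stated conditions imply $p>0$, by (a).

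Conversely, let $p>0$, so that $\mathbb E\tau<\infty$. Suppose $\bar a\notin\operatorname{int}C$. Then some $\nu\in N$ satisfies $\langle\nu,c-\bar a\rangle\le0$ on $C$, with strict inequality on $\operatorname{int}C$. By (2), $c_{\tau-1}\in\operatorname{int}C$ almost surely. Since $u_\tau=u_0=0$, the first equation in (6) gives
$$\sum_{k<\tau}\langle\nu,a_k-\bar a\rangle=\sum_{k<\tau}\langle\nu,c_k-\bar a\rangle<0\quad\text{almost surely}.$$
By Wald's identity the left side has mean zero, a contradiction.

(c) By (1), $|u_{k+1}|-|u_k|\le(|a_k-\bar a|-t)1_{\{u_{k+1}\ne0\}}$. Let $\pi_n=\frac1n\sum_{k<n}\mathbb P(u_{k+1}\ne0)$. Summing, taking expectations and using the Cauchy–Schwarz inequality gives $t\pi_n\le\sigma\sqrt{\pi_n}$. Since $\pi_n\to1-p$, the bound follows. □

The frequency $p$ does not depend on the curvature of $\mathcal M$, the tangential noise, or the choice of admissible steps. If $a_0$ has an everywhere positive density, then $p>0$ is equivalent to $\bar a\in\operatorname{int}C$.

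Part (a) also covers the discrete noise that arises in finite sums. It yields a finite identification rule for the unmodified method.

**Corollary 7** *Under the assumptions of Theorem 6(a), almost surely on $\Omega$, one of $x_n,\dots,x_{2n}$ lies on $\mathcal M$ for every large $n$. In particular, if $f$ is a positive multiple of the $\ell_1$ norm, then the sparsest of these iterates has exactly the support of $\bar x$.*

**Proof:** A set with a positive density meets $[n,2n]$ for all large $n$. For the $\ell_1$ norm, the support of any point near $\bar x$ contains that of $\bar x$, with equality exactly on $\mathcal M$. □

**Example 3.1 (One active constraint)** Suppose that near $\bar x$ the set $S$ is given by one active $\mathcal C^2$ inequality with nonzero gradient. We may identify $N$ with $\mathbf R$ and $C$ with $(-\infty,0]$. The model is then Lindley's recursion, and $\tau$ is the first $n\ge1$ with $a_0+\dots+a_{n-1}\le0$. The classical formula of Sparre Andersen and Spitzer for the mean of this time [23, Ch. XII.7] gives
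$$p=\exp\Big(-\sum_{n\ge1}\frac1n\,\mathbb P(a_0+\dots+a_{n-1}>0)\Big).$$
For Gaussian $a_k$ with mean $-1$ and variance $1$, this is the value $p\approx0.80$ from the introduction. □

### 3.3. Newton-like Methods

The results on Newton-like methods in [1,5,6] use exact gradients and unit steps. When the matrices have a positive definite limit, we can allow errors and a damping parameter $s_k$. Consider
$$x_{k+1}\in\operatorname*{argmin}_{x\in S}\Big\{\langle w_k,x-x_k\rangle+\frac1{2s_k}\langle x-x_k,H_k(x-x_k)\rangle\Big\}.$$

**Theorem 8** *Suppose the symmetric matrices $H_k$ converge to a fixed positive definite matrix $H$. Then Theorem 5, and Theorem 6 for the indicator of $S$ with $w_k=w(x_k,\xi_k)$, hold for this iteration. Here $Q$, $C$ and $a_k$ are computed in the variables $H^{1/2}x$, with gradients multiplied by $H^{-1/2}$.*

**Proof:** The change of variables preserves Definitions 2.1 and 2.2, so we may assume $H=I$. Comparing $x_{k+1}$ with $x_k$ gives $|x_{k+1}-x_k|\le4s_k|w_k|$ for large $k$. The optimality condition shows that the iterates form a run with
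$$d_k=-w_k-(H_k-I)\frac{x_{k+1}-x_k}{s_k}=-w_k+o(|w_k|),\qquad v_k=O(|w_k|).$$
These estimates replace Lemma 4, and the two proofs are otherwise unchanged. □

## 4. Necessity of the Hypotheses

We give three examples of gradient projection, each with $x_0=0$, $\mathcal M=\{0\}$ and $d_k=a_k$. In the first two, $S=[0,\infty)$ and $C=(-\infty,0]$.

**Example 4.1 (Ties)** Let $a_k$ repeat the values $1,-1,-1$, and let $s_k=1/(k+2)$. Condition (3) holds, and the model vanishes with density $2/3$. For $k$ divisible by $3$, however,
$$x_k=0,\qquad x_{k+1}=s_k,\qquad x_{k+2}=s_k-s_{k+1}>0,\qquad x_{k+3}=0.$$
The iterates lie on $\mathcal M$ with density $1/3$. So the tie-free condition cannot be dropped from Theorem 1(b).

If instead $a_k=1$ at the positive cubes and $a_k=-1$ elsewhere, the sequence is tie-free, but the same disagreement follows each cube. So the negligible set in Theorem 1(b) can be infinite. □

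**Example 4.2 (Irregular steps)** Let $a_k$ repeat the values $1,-2,-2$. This sequence is tie-free, and the model vanishes with density $2/3$. In the $j$th period use the steps $3/j,\,1/j,\,1/j$. The resulting iterates are $3/j,\,1/j,\,0$, so they converge and lie on $\mathcal M$ with density $1/3$. The only hypothesis of Theorem 1(b) that fails is $\mathbf A[r_k]<\infty$. □

**Example 4.3 (Nondegeneracy without visits)** Let $S=[0,\infty)^2$ and $s_k=1/(k+1)$. Let the $a_k$ be i.i.d., equal to $(1,-3)$ or $(-3,1)$ with equal probability. Then $\bar a=(-1,-1)\in\operatorname{int}C$, and (2) holds. Coordinatewise,
$$x_k=\max_{0\le j\le k}\ \sum_{j\le i<k}s_ia_i.$$
Since $\sum s_i(a_i-\bar a)$ converges almost surely and $\sum s_i=\infty$, we have $x_k\to0$ almost surely. Yet $x_{k+1}$ always has a coordinate of size at least $s_k$. So the condition $\mathbb P(\tau<\infty)>0$ cannot be dropped from Theorem 6(b). □

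## 5. Concluding Remarks

The theorem of Hare and Lewis is the case of Theorem 1 in which the normal model is identically zero. For runs satisfying (3) with tie-free data, the model continues to predict identification, outside a negligible set, when the subgradients fluctuate. Under the assumptions of Theorem 6(b), the stochastic proximal gradient method therefore identifies the active manifold with the exact frequency $1/\mathbb E\tau$. We have not estimated how quickly this frequency is approached. Example 4.1 shows that a description in the presence of ties needs more information than the normal model provides.
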